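# The Limits of A\*OMP: How Many Measurements Does a Search Tree Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A\* orthogonal matching pursuit (A\*OMP) replaces the single path of OMP by a tree with branching factor $B$. We determine how many Gaussian measurements this tree needs in order to contain the support of a $K$-sparse signal in $\mathbb R^N$, as $N/K\to\infty$. With residue-based termination the answer is of order
$$\frac{K\ln(N/K)}{\ln\!\big(2+\frac BK\ln(N/K)\big)}$$
for every $B$. The lower bound holds for every cost model, pruning rule and running time. We also obtain exact constants in two regimes. Narrow trees, including the binary tree of the published experiments, have the same threshold as plain OMP. Wide trees have a smaller threshold, which does not depend on the coefficient distribution. Finally, there are branching factors for which residue-based termination needs $O(K)$ measurements, while sparsity-based termination still needs order $K\ln(N/K)$.

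**Keywords:** compressed sensing, A\* orthogonal matching pursuit, multipath matching pursuit, phase transition, equivalent path pruning

## 1. Introduction

A\*OMP, introduced by Karahanoglu and Erdogan [1], keeps several candidate supports and extends a promising one by each of its $B$ best-matching atoms. In [2], the same authors prove recovery guarantees under the restricted isometry property (RIP), assuming that pruning never discards all good paths. Their experiments support two further claims: tree search improves the phase transition of OMP, and paths should be allowed to grow beyond $K$ atoms.

Sufficient RIP conditions cannot decide either claim. This paper examines both through matching necessary and sufficient conditions. We study the complete tree, so the necessary conditions apply to every way of searching it.

### 1.1. Compressed Sensing

We observe $y=\Phi x$, where $\Phi\in\mathbb R^{M\times N}$ has independent standard Gaussian entries. The signal has support $T$ of size $K$. Its nonzero entries are independent of $\Phi$ and are independent copies of a variable $X$ with $\mathbb EX^2<\infty$ and $\mathbb E|X|^{-1/2}<\infty$. This covers the Gaussian, uniform and constant amplitude random sign (CARS) signals of [2].

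Throughout, $N\to\infty$, $2K\le M\le N$, and $N^{\vartheta}\le K=o(N)$ for a fixed $\vartheta>0$. We set
$$L=\ln\frac NK,\qquad a=\ln\Big(2+\frac{BL}{K}\Big),\qquad \gamma_\tau=\frac{\mathbb E[X^2;|X|\le\tau]}{\tau^2},\qquad \gamma=\sup_{\tau>0}\gamma_\tau\in(0,1].$$

### 1.2. A\* Orthogonal Matching Pursuit

#### 1.2.1. Notation

The columns $\phi_j$ are called atoms. They are *true* if $j\in T$ and *false* otherwise. For an index set $S$, the residue $r_S$ is the projection of $y$ onto the orthogonal complement of the columns of $\Phi_S$, and $\hat r_S=r_S/\|r_S\|$. The *correlation* of $j$ at $S$ is $|\langle\phi_j,\hat r_S\rangle|$. We write $V_S=\operatorname{span}(y,\Phi_S)$, and $\Pi_S$ for the projection onto $V_S^\perp$.

Let $Q(z)=\mathbb P(|\mathcal N(0,1)|\ge z)$. The abbreviation w.h.p. means with probability tending to one. Positive constants $c,C$ may depend on $\vartheta$, the law of $X$, and the depth parameter $\rho$ below.

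#### 1.2.2. The Search Tree and Termination Criteria

The root is the empty set. Its children are the $I$ atoms of largest correlation, where $B\le I\le2B$. Every other node $S$ with $r_S\neq0$ and $|S|<K_{\max}$ has the children $S\cup\{j\}$, where $j$ ranges over the $B$ unselected atoms of largest correlation. Nodes are sets, so equivalent paths are merged, as in [1].

Sparsity-based termination, A\*OMP$_K$, uses $K_{\max}=K$. Residue-based termination, A\*OMP$_e$, uses $K_{\max}=\lfloor\rho M\rfloor$ for a fixed $\rho\in(0,1)$, called $\rho_{\max}$ in [2].

The tree *succeeds* if some node contains $T$, and *fails* otherwise. Almost surely, the nodes containing $T$ are exactly those with zero residue, and least squares on such a node returns $x$. Thus the unpruned search recovers $x$ when the tree succeeds. When the tree fails, no cost model or pruning rule can recover $x$.

#### 1.2.3. Relations to Earlier Work

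Tree-based pursuit goes back to Cotter and Rao [3]. Multipath matching pursuit (MMP) [4] searches the same tree as A\*OMP$_K$. The condition $\delta_{K+B}<\sqrt B/(\sqrt K+\sqrt B)$ of [2] was improved for MMP to $\delta_{K+B}<\sqrt{B/(K+B)}$ in [5]. These conditions concern all signals at once. They neither give a threshold for a typical instance nor reach below order $KL$.

For OMP with Gaussian matrices, Fletcher and Rangan [7], sharpening [6], proved that $(2+\epsilon)K\ln N$ measurements suffice under mild conditions on the amplitudes. They observed that correlations along a path behave like Brownian motions, and Lemma 4 builds on this observation. Zhang [8] obtained order $KL$ by allowing extra iterations. The threshold of basis pursuit (BP) is asymptotic to $2KL$ [9]. The geometric profile in Section 2.5 borrows the power allocation idea of sequential OMP and sparse superposition codes [10, 11]. Here the signal is given, and the profile is produced by the choice of false atoms.

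### 1.3. Outline and Contributions

The main result, Theorem 5, states that A\*OMP$_e$ needs $\Theta(KL/a)$ measurements for every $B$. Branching therefore saves at most a constant factor until $B$ exceeds order $K/L$.

Section 2.2 explains this critical scale. For $B\le M/L^2$ and an observation independent of the dictionary, merging equivalent paths leaves only $C^{K_{\max}}$ nodes, with $C$ independent of $B$. Section 2.3 turns this count into necessary conditions. Section 2.4 shows that trees with $\rho\ln B\le\frac12$ have the same threshold $2\gamma KL$ as OMP. Section 2.5 constructs successful paths in wide trees, matching the necessary condition including its constant. Section 3 relates these results to the phase transitions in [2].

## 2. Theoretical Analysis of the Search Tree

### 2.1. Preliminaries

By the law of large numbers and the Glivenko–Cantelli theorem, we may fix signals satisfying
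$$\frac{\|x\|^2}{K}\to\mathbb EX^2,\qquad \sup_{\tau>0}\Big|\frac1{K\tau^2}\sum_{|x_j|\le\tau}x_j^2-\gamma_\tau\Big|\to0, \tag{1}$$
and $\sum_{j\in T}|x_j|^{-1/2}\le CK$. Jensen's inequality then gives
$$\|x_R\|^2\ge cK(|R|/K)^5\qquad\text{for all }R\subset T. \tag{2}$$

The singular values of an $m\times k$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+u$ of $\sqrt m$, except with probability $2e^{-u^2/2}$ [12]. We also use that Schur complements of a positive definite matrix inherit its upper and lower eigenvalue bounds.

For $U$ disjoint from $S$, let $h_U$ be the vector in the span of $\Pi_S\Phi_U$ with $\langle\phi_j,h_U\rangle=\langle\phi_j,\hat r_S\rangle$ for all $j\in U$. Then
$$\hat r_{S\cup U}=\frac{\hat r_S-h_U}{\sqrt{1+\|h_U\|^2}}. \tag{3}$$
Indeed, the numerator lies in $V_{S\cup U}$, is orthogonal to $\Phi_{S\cup U}$, and has positive inner product with $y$.

Selecting an atom $\phi$ of correlation $z$ multiplies $\|r\|^2$ by at most $1-z^2/\|\phi\|^2$. Hence, if the passage from $S$ to $S'\supset S$ includes $n$ selections with correlation at least $z$ and squared norm at most $2M$, then
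$$\langle\hat r_S,\hat r_{S'}\rangle=\|r_{S'}\|/\|r_S\|\le e^{-nz^2/(4M)}. \tag{4}$$

**Lemma 1.** *(i) For $z'\ge z\ge0$, we have $Q(z')\le Q(z)e^{-(z'^2-z^2)/2}$.*

*(ii) Let $z^2\ge L/5$ and $n\le L^3$. Let $e_0,\dots,e_n$ be unit vectors with $0\le\langle e_0,e_i\rangle\le e^{-\nu i/L}$. For a standard Gaussian vector $g$,*
$$\sum_{i=1}^n\mathbb P\big(|\langle g,e_0\rangle|\ge z,\ |\langle g,e_i\rangle|\ge z\big)\le(80/\nu+o(1))\,Q(z).$$

*Proof.* Part (i) is the monotonicity of the Mills ratio. The $i$th event in (ii) implies $|\langle g,e_0\pm e_i\rangle|\ge2z$ for one of the signs. By (i), its probability is at most
$$2Q(z)e^{-z^2(1-\langle e_0,e_i\rangle)/4}\le2Q(z)e^{-\min(\nu i,L)/40}.$$
Summing over $i$ proves the claim. ∎

**Lemma 2.** *The following hold w.h.p.*

*(a) $\|\phi_j\|^2\le2M$ for all $j$, and $\|y\|^2\le2M\|x\|^2$.*

*(b) $\|r_S\|^2\ge Me^{-3\rho L/(1-\rho)}\|x_{T\setminus S}\|^2$ for all $S$ with $|S|\le\rho M$.*

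*(c) If $M\le3KL$ and $\alpha\in(0,1)$ is fixed, every unit vector has inner product at least $\sqrt{2\alpha L}$ with at least $Ke^{(1-\alpha)L}/L$ false atoms.*

*Proof.* Part (a) is a chi-square tail bound. In (b), $\|r_S\|^2$ has the law of $\|x_{T\setminus S}\|^2\chi^2_{M-|S|}$. Since $\mathbb P(\chi_m^2\le um)\le(eu)^{m/2}$, each set violates (b) with probability at most $e^{-1.5\rho ML+O(M)}$. There are at most $e^{\rho ML+O(M)}$ sets.

For (c), let $n=N-K$ and $p=Q(\sqrt{2\alpha L})/2$. By the relative Vapnik–Chervonenkis inequality [13], the probability that some halfspace of measure $p$ contains fewer than $np/2$ of $n$ independent points is at most $4(2en/(M+1))^{M+1}e^{-np/16}$. This tends to zero because $np\ge cKe^{(1-\alpha)L}/\sqrt L\gg ML$. ∎

### 2.2. The Number of Distinct Nodes

In this subsection only, $y\ne0$ is independent of a Gaussian dictionary with between $N/2$ and $N$ atoms. We assume
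$$B\le\sqrt{NK},\qquad M\le3KL,\qquad K\le K_{\max}\le\rho M.$$
Let $t$ be a power of two in $[M/(2L^2),M/L^2]$. Define $b$ by $NQ(b)=C_0(B+t)$, where $C_0$ is a large absolute constant. For large $N$, we have $0.9L\le b^2\le2.1L$.

For disjoint sets $S,A$ with $|A|=t$, define the *shortfall*
$$D(S,A)=\min_{\text{orderings of }A}\ \sum_{j\in A}\big(b-|\langle\phi_j,\hat r_{S\cup U_j}\rangle|\big)_+ ,$$
where $U_j$ is the set of predecessors of $j$. The next lemma shows that the freedom to choose among $t!$ orderings is worth only a factor $C^t$.

**Lemma 3.** *If $|S|\le\rho M$, then $\mathbb E[e^{-2bD(S,A)}\mid y,\Phi_S]\le(CQ(b))^t$.*

*Proof.* For $j\in A$, put $\zeta_j=\langle\phi_j,\hat r_S\rangle$ and $\psi_j=\Pi_S\phi_j$. These are independent standard Gaussians in $\mathbb R$ and $V_S^\perp$. Except with probability $2^{t/2}e^{-2.5Lt}+e^{-cM}\le2Q(b)^t$, we have $\|\zeta\|^2\le10Lt$ and $\sigma_{\min}(\Pi_S\Phi_A)^2\ge cM$. On this good event, $\|h_A\|^2\le C/L$. By (3),
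$$D(S,A)\ge\sum_j(b-|\zeta_j|)_+-E,\qquad E=\max_{\text{orderings}}\sum_j|\langle\psi_j,h_{U_j}\rangle|.$$

We bound $E$ by chaining. For $0\le i\le\log_2t$, cut an ordering into $2^i$ consecutive equal parts. Let $U_j^i$ be the union of the parts before the one containing $j$. Then $h_{U_j}=\sum_{i\ge1}d_j^i$, where $d_j^i=h_{U_j^i}-h_{U_j^{i-1}}$.

Each $d_j^i$ is zero or is the increment of $h$ across the preceding part. Increments of $h$ along nested sets are orthogonal, because $h_U$ is the projection of $h_A$ onto the span of $\Pi_S\Phi_U$. Therefore
$$\sum_j\|d_j^i\|^2\le t2^{-i}\|h_A\|^2.$$

Fix $\zeta$ and an ordered partition into $2^i$ parts. Exposing the parts in order shows that the variables $\langle\psi_j,d_j^i\rangle/\|d_j^i\|$ with $d_j^i\ne0$ are independent standard Gaussians. Let $Y_i$ be the maximum, over partitions, of their sum of squares. There are at most $2^{it}$ partitions, so $\mathbb E[e^{Y_i/4}\mid\zeta]\le2^{(i+1)t}$.

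On the good event, Cauchy–Schwarz gives
$$2bE\le C\sum_{i\ge1}2^{-i/2}\sqrt{tY_i}\le C't+\sum_{i\ge1}\frac{2^{-i/2}}3\cdot\frac{Y_i}4 .$$
The weights $2^{-i/2}/3$ sum to less than one. By Hölder's inequality, the exponential of the right side has conditional mean at most $C^t$. Finally, with $\varphi$ the Gaussian density,
$$\mathbb Ee^{-2b(b-|\zeta_j|)_+}\le Q(b)+2\varphi(b)/b\le3Q(b).$$
Multiplying these bounds proves the lemma. ∎

Let $\mathcal R$ be the event that all atoms have squared norm at most $2M$, and that every unit vector has inner product at least $\sqrt{0.6L}$ with at least $B+M$ atoms.

**Theorem 1.** *The number $\mathcal N$ of distinct nodes satisfies*
$$\mathbb E[\mathcal N\,\mathbf 1_{\mathcal R}]\le\big(C+CBL^2/M\big)^{K_{\max}}.$$

*Proof.* There are $e^{O(tL)}\le C^{K}$ sets of size at most $t$. Consider therefore a path $S_1\subset\dots\subset S_d$ with $d>t$, and assume $\mathcal R$.

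Let $\beta_s$ be the $B$th largest correlation at $S_s$ among the atoms outside $S_d$. The atom selected at $S_s$ has correlation at least $\beta_s\ge b/2$. Choose the congruence class modulo $t$ in $\{1,\dots,d-1\}$ with the largest sum of $(b-\beta_s)_+$. Denote its elements by $s_1<\dots<s_n$ and its sum by $\Delta$.

These checkpoints cut the path into a *chain* of sets $A_0,\dots,A_n$. The inner sets have size $t$, and the two outer sets have size at most $t$. The chain satisfies
$$\sum_{i=1}^{n-1}D(S_{s_i},A_i)\le t\Delta,\qquad \langle\hat r_{S_{s_i}},\hat r_{S_{s_l}}\rangle\le e^{-|i-l|/(40L)},\qquad \beta_{s_i}\ge b/2, \tag{5}$$
where the second condition follows from (4). None of these conditions involves the order within the sets. We bound their probability for a fixed chain.

Condition on $y$ and the atoms of the chain, and suppose that the second condition holds. At least $N/3$ independent Gaussian atoms remain. For integers $0\le\ell\le b^2/2$, put $z_\ell=b-\ell/b$ and $n_\ell=\#\{i:\beta_{s_i}<z_\ell\}$. Lemma 1(i) gives $Q(z_\ell)\ge2^\ell Q(b)$. The third condition gives $b\Delta\le\sum_\ell n_\ell$.

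Fix $\ell$ and a set $\mathcal I$ of checkpoints. For an atom $j$ outside the chain, let $F_j$ count the checkpoints in $\mathcal I$ at which its correlation is at least $z_\ell$. Then $\mathbb EF_j=|\mathcal I|Q(z_\ell)$. Lemma 1(ii) gives $\mathbb EF_j^2\le C_1\mathbb EF_j$ with an absolute constant $C_1$.

If $\beta_{s_i}<z_\ell$ throughout $\mathcal I$, then $\sum_jF_j\le B|\mathcal I|$, which is at most half its mean. A sum of independent nonnegative variables falls $u$ below its mean with probability at most $\exp(-u^2/(2\sum_j\mathbb EF_j^2))$ [14]. For $C_0$ large, our event therefore has probability at most
$$\exp\big(-N|\mathcal I|Q(z_\ell)/(24C_1)\big)\le\exp(-2^{\ell+2}t|\mathcal I|).$$
Summing over $\mathcal I$ gives $\mathbb E\exp(2^{\ell+2}tn_\ell)\le2^n$. Hölder's inequality with weights $2^{-\ell-1}$ then gives $\mathbb E\exp(2t\sum_\ell n_\ell)\le2^n$.

The indicator of the first condition in (5) is at most $\exp(2bt\Delta-2b\sum_iD(S_{s_i},A_i))$. We integrate over the atoms outside the chain, and then apply Lemma 3 to the inner sets in reverse order. This bounds the probability of (5) by $2^n(CQ(b))^{t(n-1)}$.

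For each length and congruence class there are at most $(eN/t)^{t(n+1)}$ chains. The expected number satisfying (5) is thus at most
$$2^n(eN/t)^{2t}\big(CNQ(b)/t\big)^{t(n-1)}\le\big(C'(1+B/t)\big)^{K_{\max}}.$$
Summing over the at most $tK_{\max}$ lengths and classes completes the proof. ∎

### 2.3. Necessary Conditions for Exact Recovery

We return to $y=\Phi x$.

**Theorem 2.** *There is $c>0$ such that the tree fails w.h.p. in each of the following cases.*

*(i) A\*OMP$_e$, with any $B$ and $M\le cKL/a$.*

*(ii) A\*OMP$_e$, with $B\le\sqrt{NK}$, $a\to\infty$, and $\rho M\le(1-\epsilon)KL/a$ for a fixed $\epsilon>0$.*

*(iii) A\*OMP$_K$, with $B\le\sqrt{NK}$ and $M\le cKL$.*

*Proof.* We may assume $K_{\max}\ge K$. In (i), this forces $B\le\sqrt{NK}$ when $c$ is small, since otherwise $a\ge L/2$.

Fix $\eta\in(0,1)$ and put $k=\lfloor(1-\eta)K\rfloor$. Stop a successful path when it has selected $k$ true atoms. Let $A$ be the set of these atoms, and let $J=T\setminus A$. Deleting atoms can only improve the ranks of the others. Hence the stopped path also belongs to the tree for the same $y$ and the dictionary with $J$ deleted. By Lemma 2, w.h.p. all such dictionaries satisfy $\mathcal R$.

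Now fix $A$. Let $\mathbb P_0$ be the law under which $y\sim\mathcal N(0,\|x\|^2\mathbf I)$ is independent of this smaller dictionary. Under the true law, $y$ is conditionally $\mathcal N(\Phi_Ax_A,\|x_J\|^2\mathbf I)$. On $\|y\|^2\le2M\|x\|^2$, the likelihood ratio is at most $(e\|x\|/\|x_J\|)^M\le e^{C_\eta M}$, by (2).

Under $\mathbb P_0$ the atoms are exchangeable. So the probability that $\mathcal R$ holds and some node contains $A$ is at most $\mathbb E_0[\mathcal N\mathbf 1_{\mathcal R}](2M/N)^k$. Theorem 1 and a union bound over at most $2^K$ sets $A$ give
$$\mathbb P(\text{success})\le o(1)+\exp\big(H+C_\eta M-(1-\eta-o(1))KL\big),$$
where $H=K_{\max}\ln(C+CBL^2/M)$.

The function $M\ln(C+CBL^2/M)$ increases with $M$. For A\*OMP$_e$ with $M\le uKL/a$, it follows that
$$H\le\rho uKL\Big(1+\frac{\ln(C+Ca/u)}a\Big).$$
For (i), take $\eta=1/2$ and $u$ small, using $a\ge\ln2$. For (ii), take $\rho u=1-\epsilon$ and $\eta=\epsilon/2$, and note that $M=o(KL)$. For (iii), Theorem 1 applies with $\rho=1/2$ and gives $H\le(\frac12+o(1))KL$. There we take $\eta=1/4$. ∎

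### 2.4. Exact Recovery with Narrow Trees

The exact constant requires a sharper estimate along individual paths.

**Lemma 4.** *Let $g_j$, $j\in\mathcal J$, be independent standard Gaussian vectors, independent of some side information that determines $y$. Consider a sequence of selections in which the next index is determined by the side information, the $g_j$ of previously selected indices, and the inner products of all $g_j$ with the residues so far. Suppose that the selected column is determined by these data and its own $g_j$, if it has one.*

*Fix $A\subset\mathcal J$ and $1\le z\le L$. The probability that every $j\in A$ is selected at a node $S$ with*
$$|\langle g_j,\hat r_S\rangle|\ge z,\qquad\|r_S\|\ge e^{-L^2}\|y\| \tag{6}$$
*is at most $(CL^3e^{-z^2/2})^{|A|}$.*

*Proof.* After $s$ selections, put $w_s=\|y\|r_s/\|r_s\|^2$ and $v_s=\|w_s\|^2$. By (3), $w_{s+1}-w_s$ is orthogonal to all earlier residues. It is known once the selected column is exposed. Thus the increments of $\langle g_j,w_s\rangle$, for unselected $j$, are conditionally independent $\mathcal N(0,v_{s+1}-v_s)$ variables.

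Let $F_j(s)$ be the average of $\exp(\sigma\langle g_j,w_s\rangle-\sigma^2v_s/2)$ over $\sigma\in\{\pm ze^{-i/L}:0\le i\le L^3+1\}$. Freeze $F_j$ at the node where $j$ is selected. Then $\prod_{j\in A}F_j$ is a nonnegative martingale with mean one.

Under (6), some $\sigma$ has the sign of $\langle g_j,w_s\rangle$ and satisfies $z-1\le|\sigma|\sqrt{v_s}\le z$. Its exponent is at least $(z^2-1)/2$, so $F_j\ge e^{z^2/2}/(CL^3)$. Markov's inequality completes the proof. ∎

True atoms depend on $y$, so we remove their conditional means. Fix $R\subset T$ and an ordered partition $R=A_1\cup\dots\cup A_n\cup J$. Define
$$R_i=A_i\cup\dots\cup A_n\cup J,\qquad y_i=\Phi_{R_i}x_{R_i},\qquad s_i=\frac{\|x_{A_i}\|^2}{\|x_{R_i}\|^2},$$
$$g_j=\phi_j-\frac{x_jy_i}{\|x_{R_i}\|^2}\qquad(j\in A_i).$$

**Lemma 5.** *Assume that all $s_i\le\frac12$. Fix $A\subset R\setminus J$, $1\le z\le L$ and $p\ge2$. Consider paths of length at most $d$ that avoid $J$ and select all of $A_1$, then all of $A_2$, and so on, with atoms outside $R$ interspersed. The probability that some such path satisfies (6) at the selection of every $j\in A$ is at most*
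$$2B^d\exp\Big(pM\sum_is_i^2\Big)\big(CL^3e^{-z^2/2}\big)^{(1-1/p)|A|}.$$

*Proof.* By Gaussian regression, the matrices $(g_j)_{j\in A_i}$ are independent of each other, of $y_1$, and of the atoms outside $R$. Their rows are independent, with covariance $\mathbf I-x_{A_i}x_{A_i}^{\mathsf T}/\|x_{R_i}\|^2$.

Compare this law with the one in which all $g_j$ are independent and standard. The $p$th moment of the likelihood ratio of one row is
$$(1-s_i)^{-(p-1)/2}(1+(p-1)s_i)^{-1/2}\le e^{p^2s_i^2}.$$
So the full likelihood ratio has $p$-norm at most $\exp(pM\sum_is_i^2)$.

Under either law, the columns are reconstructed from the $g_j$ through $y_{i+1}=y_i-\Phi_{A_i}x_{A_i}$. Encode each selection by its rank among the unselected atoms of $R^c\cup A_i$, where $A_i$ is the first unfinished block. At most $2B^d$ rank sequences are needed. Each defines a rule as in Lemma 4, with side information $(y_1,\Phi_{R^c})$. Apply that lemma under the standard law, then Hölder's inequality and a union bound. ∎

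**Theorem 3.** *Fix $\epsilon\in(0,1)$.*

*(i) If $M\ge(1+\epsilon)2\gamma KL$, then w.h.p. OMP recovers $x$ within $2K$ iterations. In particular, the A\*OMP$_e$ tree succeeds.*

*(ii) If $\rho\ln B\le\frac12$ and $M\le(1-\epsilon)2\gamma KL$, then w.h.p. the A\*OMP$_e$ tree fails.*

*Proof of (i).* For each fixed small $\eta>0$, the singular value bound and a union bound show that w.h.p.
$$\|\Phi_U^{\mathsf T}\Phi_U/M-\mathbf I\|\le C\sqrt\eta\qquad\text{whenever }|U\setminus T|\le\eta K. \tag{7}$$
Choose a small $\eta_1$ and then a much smaller $\eta$. Suppose that the current support $S$ has at most $\eta K$ false atoms, and that $R=T\setminus S$ has at least $\eta_1K$ elements. Taking a Schur complement in (7) gives
$$\Phi_R^{\mathsf T}r_S=M\Gamma x_R,\qquad\|r_S\|^2=Mx_R^{\mathsf T}\Gamma x_R,\qquad\|\Gamma-\mathbf I\|\le C\sqrt\eta.$$

Let $G$ index the $\lceil\eta_1K\rceil$ largest magnitudes in $x_R$. Applying (1) at the smallest of these gives $\|x_R\|^2\le(\gamma+2\eta_1)K\|x_G\|^2/|G|$. Hence
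$$\frac{\|\Gamma x_R\|_\infty}{\|x_R\|}\ge\frac1{\sqrt{(\gamma+2\eta_1)K}}-\frac{C\sqrt\eta}{\sqrt{\eta_1K}}.$$
With our choice of constants, the next selection has squared correlation at least $(2+\epsilon)L$. Also $\|r_S\|\ge e^{-L^2}\|y\|$, by (2).

Apply Lemma 4 to the false atoms, with side information $\Phi_T$. The probability of $k=\lfloor\eta K\rfloor$ false selections of this kind is at most $\binom Nk(CL^3e^{-(1+\epsilon/2)L})^k=o(1)$. Thus OMP reaches $|R|<\eta_1K$ with at most $\eta K$ false atoms.

From then on, it is OMP on the dictionary projected away from $\Phi_S$. By (7) with $32\eta_1$ in place of $\eta$, this dictionary, divided by $\sqrt M$, has $\delta_{31|R|}\le1/3$. Under that condition, OMP recovers every $|R|$-sparse vector within $30|R|$ iterations [8, Corollary 2.1].

*Proof of (ii).* Here $B$ is bounded, so Theorem 2(i) lets us assume $cKL\le M\le2KL$. Choose $\tau$ with $M\le(1-\epsilon/2)2\gamma_\tau KL$, and let $W=\{j\in T:|x_j|\le\tau\}$. By (1),
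$$\|x_W\|^2=(\gamma_\tau+o(1))\tau^2K,\qquad|W|\ge(\gamma_\tau-o(1))K.$$
Let $k=\lfloor\eta K\rfloor$ with $\eta$ small. By Lemma 2(c), every selection in the tree has correlation at least $\sqrt{2\alpha L}$, for any fixed $\alpha<1$. By Lemma 2(b) and (2), the second condition in (6) holds while $k$ true atoms remain unselected.

*Short paths.* Stop a path when it has selected $k$ atoms of $W$, and call their set $A_1$. Use Lemma 5 with $R=W$, $n=1$, $A=A_1$ and $p=2$. We have $s_1\le2\eta/\gamma_\tau$. Moreover, w.h.p.,
$$\|\phi_j-g_j\|\le\frac{\tau\|\Phi_Wx_W\|}{\|x_W\|^2}\le\sqrt{2(1-\epsilon/3)L}.$$
Taking $\alpha=1-\epsilon/6$, we obtain (6) with $z=\epsilon\sqrt{2L}/12$. Apart from the exceptional events above, such a path of length at most $d_0$ exists with probability at most
$$2^{K+1}B^{d_0}\exp\big(16\eta^2KL/\gamma_\tau^2-\eta\epsilon^2KL/300\big).$$
For every sufficiently small $\eta$, this tends to zero with $d_0=\lfloor c_\eta KL\rfloor$ and a suitable $c_\eta>0$.

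*Long paths.* A successful path therefore has fewer than $k$ atoms of $W$ among its first $d_0$ atoms. After that depth, (4) gives $\|r\|\le e^{-c'_\eta L}\|y\|$.

Let $R$ consist of the true atoms selected after depth $d_0$, and let $J$ be the last $k$ of them. Cut $R\setminus J$, in order of selection, into $n$ blocks of size at most $\lceil K/n\rceil$. Put $A=W\cap(R\setminus J)$, so that $|A|\ge(\gamma_\tau-3\eta)K$.

When $j\in A\cap A_i$ is selected, all true atoms outside $R_i$ have been selected. Hence $\langle y_i,\hat r\rangle=\|r\|$, and
$$|\langle\phi_j-g_j,\hat r\rangle|\le\tau\|r\|/\|x_J\|^2=o(1).$$
Thus (6) holds with $z^2=2(1-\eta)L$.

There are at most $(n+2)^K$ choices of the sets. Also $K_{\max}\ln B\le M/2\le(1-\epsilon/2)\gamma_\tau KL$. Lemma 5 bounds the total probability by
$$\exp\Big(KL\Big[(1-\tfrac\epsilon2)\gamma_\tau+2p\sum_is_i^2-(1-\tfrac1p)(1-\eta)(\gamma_\tau-3\eta)+o(1)\Big]\Big).$$
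By (2), $\sum_is_i\le C_\eta$. By (1), the empirical laws of $x_j^2$ are uniformly integrable, so $\max_is_i$ is uniformly small when $n$ is large. Choose $\eta$ small, then $p$ large, and then $n$ large. The bracket becomes negative. ∎

### 2.5. Exact Recovery with Wide Trees

In a wide tree, false atoms can be useful. Selecting one rotates the residue, and a suitable choice rotates it toward the true atoms.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is $\delta>0$ such that the A\*OMP$_e$ tree succeeds w.h.p. whenever*
$$1/\delta\le a\le\delta L,\qquad\ln K\ge\frac{6\rho}{1-\rho}L,\qquad\rho M\ge(1+\epsilon)\frac{KL}a.$$

*Proof.* By Theorem 3(i), we may assume $M\le3KL$. Since only existence is claimed, our construction of a path may use $x$. It stops when $T$ is selected or depth $K_{\max}$ is reached. Step 6 verifies that every selection is among the best $B$ and that the depth suffices.

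We fix, in order, a small $\eta>0$, a number $q<1$ close to one, a large integer $\Lambda$, and a small $\delta$. In this proof, $c$ and $C$ may depend on $\eta,q,\Lambda$, while $C'$ does not depend on $\Lambda$. The symbol $o_\delta$ denotes a scalar, vector or matrix whose norm, for large $N$, is bounded by a quantity tending to zero with $\delta$. We work until the first failure of any estimate below. Apart from Lemma 2, there are polynomially many estimates, each failing with probability at most $e^{-N^c}$.

Define $b$ and $\kappa$ by
$$NQ(b)=B/8,\qquad\kappa^2=2(1-\eta)a.$$
Since $B\asymp e^aK/L$, we have $b^2=(2+o_\delta)L$. Also $K\le aM/L\le\delta M$.

**Step 1: Selecting false atoms.** A *steering step* at $S$ takes a unit vector $u\in V_S^\perp$. It tests the unselected false atoms in cyclic order, continuing where the previous steering step stopped. It selects the first atom satisfying

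1. $\langle\phi_j,\hat r_S\rangle\in[b,b+1]$;
2. $\langle\phi_j,u\rangle\in[-\kappa-1,-\kappa]$;
3. its correlation was below $b$ at each of its previous tests.

Let $p$ be the Gaussian probability of conditions 1 and 2. Then $p\le B/N$, and
$$Np\ge cBe^{-(1-\eta)a}/\sqrt a\ge\nu M/L^2,$$
where $\nu\to\infty$ as $\delta\to0$.

The *history* consists of all true atoms, the selected false atoms, and whether each test accepted or rejected. Given the history, the unselected false atoms are independent Gaussians, each conditioned to avoid its earlier acceptance regions. By condition 3, the acceptance regions of an atom are disjoint.

We claim that every $\lceil N/2\rceil$ consecutive tests yield at least $Np/8$ selections. As long as this holds, each atom is tested at most $L^3$ times, with at least $Np/8$ selections between its tests. By (4) and Lemma 1(ii), the Gaussian probability that condition 1 holds and condition 3 fails is at most $Q(b)/8$. Condition 1 has probability at least $Q(b)/4$. Condition 2 is independent of both, because all residues so far lie in $V_S$.

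Each test therefore accepts with conditional probability at least $p/2$. By the Chernoff bound, a given window is the first to violate the claim with probability at most $e^{-Np/32}$. This proves the claim.

We record two consequences. First, conditions 1 and 3 involve only $V_S$. So, conditionally on the history, the selected atom satisfies
$$\psi:=\Pi_S\phi_j=-\kappa'u+g, \tag{8}$$
where $\kappa'\in[\kappa,\kappa+1]$ and $g$ is standard Gaussian on $V_S^\perp\cap u^\perp$. In particular, $\|\psi\|^2=(1+o(1))\dim V_S^\perp$ at all steering steps.

Second, since $L^3p=o(1)$, each unselected false atom has conditional density at most twice the Gaussian density. Another Chernoff bound shows that, at every node of the construction,
$$\text{fewer than }B/2\text{ false atoms have correlation at least }b. \tag{9}$$

**Step 2: Start-up and dormant atoms.** The first $\lceil M/\sqrt L\rceil$ selections are made as follows. If some true atom has correlation at least $b$, select the true atom of largest correlation. Otherwise take a steering step, with $u$ any fixed function of $V_S$. By (2) and (4), from then on
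$$\|r\|^2\le K\|x_R\|^2\qquad\text{for every }R\subset T\text{ with }|R|\ge K/L. \tag{10}$$

The remaining true atoms are *activated* in groups, in increasing order of $|x_j|$. Each group is completely selected during one *epoch*. A true atom is *dormant* if it has been neither selected nor activated. After the start-up, the construction does not inspect dormant columns.

For a fixed nonempty $R\subset T$, put $y_R=\Phi_Rx_R$ and write
$$\Phi_R=\frac{y_Rx_R^{\mathsf T}}{\|x_R\|^2}+Z\Big(\mathbf I-\frac{x_Rx_R^{\mathsf T}}{\|x_R\|^2}\Big), \tag{11}$$
where $Z$ is standard Gaussian and independent of $y_R$ and $\Phi_{R^c}$.

Consider the construction modified to ignore $R$ during the start-up, and stopped when it would activate an element of $R$. It is independent of $Z$, and it agrees with the actual construction while all of $R$ is dormant. At each of its nodes, except with probability $3e^{-2K}$,
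$$\|Z^{\mathsf T}\hat r_S\|\le3\sqrt K,\qquad Z^{\mathsf T}\Pi_SZ=(\dim V_S^\perp)(\mathbf I+o_\delta). \tag{12}$$
A union bound over the $2^K$ sets $R$ shows that (12) always holds for the actual dormant set.

Let $R$ be the dormant set just before an activation, with $|R|\ge2$, and let $m=\dim V_S^\perp\asymp M$. Define
$$\omega=\frac{2\kappa\sqrt m}b,\qquad k_0=\Big\lfloor\frac{(1-q)\,\omega^2}{(1+q)(1+3\eta)^2b^2}\Big\rfloor,\qquad k_1=\Big\lfloor\frac{\omega^2}{144b^2}\Big\rfloor.$$
We have $K/C'\le\omega^2\le C'aK$ and $\omega^2\le C'\delta m$.

As long as $|R|\ge\Lambda k_0/\sqrt\delta$, we run *main epochs*, which activate $\Lambda k_0$ atoms. Once this inequality fails, we run only *final epochs*, which activate $\lceil\sqrt\delta|R|\rceil$ atoms, until one true atom remains.

Let $G$ be the current set of active, unselected atoms. Put
$$\zeta=\Phi_G^{\mathsf T}\hat r_S,\qquad\Gamma=\Phi_G^{\mathsf T}\Pi_S\Phi_G.$$
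At activation, $y_R\in V_S$ and $\|x_G\|^2/\|x_R\|^2\le|G|/|R|$. Hence (11) and (12) give
$$\Gamma=\mu m(\mathbf I+o_\delta), \tag{13}$$
where $\mu=1$, except that $\mu\in[\frac12,1]$ for a singleton group. At the start of a main epoch, (10)–(12) also give $\|\zeta\|\le4\sqrt K$.

**Step 3: Pushing and harvesting.** Each epoch will have at most $Cm/b^2$ steps, so $\dim V_S^\perp=(1+o(1))m$ throughout it.

A *push* along a unit vector $\xi\in\mathbb R^G$ consists of $n$ steering steps, each with $u$ the normalization of the current $\Pi_S\Phi_G\xi$. We will always have $\max(|G|,N^c)\le n\le Cm/b^2$. With $q_n=e^{-nb^2/(2m)}$, its effect is
$$\zeta_{\rm new}=q_n\zeta+(1-q_n)\sqrt\mu\,\omega\,\xi+o_\delta\big(\|\zeta\|+(1-q_n)\omega\big). \tag{14}$$

To prove this, let $g_1,\dots,g_n$ be the Gaussian vectors in (8). The matrix $\Gamma$ decreases with each step, so $\|\Gamma\|\le2m$. Every fixed unit bilinear form in $\Phi_G^{\mathsf T}[g_1,\dots,g_n]$ is therefore sub-Gaussian with variance parameter $2m$. A union bound over $1/4$-nets gives
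$$\|\Phi_G^{\mathsf T}[g_1,\dots,g_n]\|\le C\sqrt{mn}, \tag{15}$$
except with probability $e^{-n}$.

Step $s$ subtracts $\Phi_G^{\mathsf T}\psi_s\psi_s^{\mathsf T}\Phi_G/\|\psi_s\|^2$ from $\Gamma$. By (8) and (15), the push changes $\Gamma$ by at most $C\kappa^2n$ in norm. These changes total at most $C\delta m$ over an epoch, so they preserve (13). Consequently,
$$\Phi_G^{\mathsf T}u=\Gamma\xi/\sqrt{\xi^{\mathsf T}\Gamma\xi}=\sqrt{\mu m}\,(\xi+o_\delta).$$

By (3), one step has the form
$$\zeta\mapsto e^{-(1+o(1))b^2/(2m)}\Big[\zeta+(1+o(1))\frac bm\Big(\kappa\sqrt{\mu m}\,(\xi+o_\delta)-\Phi_G^{\mathsf T}g_s\Big)\Big],$$
where the $o(1)$ factors are scalars. Summing the geometric series gives the main terms of (14). By (15), the Gaussian terms contribute at most $Cnb/\sqrt m\le C(1-q_n)\omega/\kappa$. This proves (14). The same estimates bound the norm by $\|\zeta\|+C\omega$ at intermediate steps.

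To *harvest* a subset of $G$, repeatedly select one of its atoms with correlation at least $b$, until there is none. If $A$ is the set selected so far, then $\Gamma$ is replaced by a Schur complement, which preserves (13). By (3),
$$\zeta_{\rm new}=\frac{\zeta_{G\setminus A}-\Gamma_{G\setminus A,A}\Gamma_{AA}^{-1}\zeta_A}{\sqrt{1+\zeta_A^{\mathsf T}\Gamma_{AA}^{-1}\zeta_A}}=\zeta_{G\setminus A}+o_\delta\|\zeta\|, \tag{16}$$
where the last equality holds when $\|\zeta\|\le C\omega$.

**Step 4: Clearing a group.** The following procedure selects all of $G$. First harvest $G$. While $G$ is nonempty, choose $G'\subset G$ of size $k=\min(|G|,k_1)$. Push along $\mathbf 1_{G'}/\sqrt k$ for the least $n$ with $(1-q_n)\omega\ge6b\sqrt k$, and harvest $G$ again.

Here $|G|\le Ck$ and $n\asymp\sqrt{km}/\kappa$. Thus $n/k\ge c/\delta$, and (14) applies. Before the push, all entries of $\zeta$ have magnitude below $b$. After it, the main terms of (14) exceed $3b$ on $G'$. The errors in (14) and (16) have norm $o_\delta\, b\sqrt k$. An atom of $G'$ that survives the harvest has error at least $2b$, so at least half of $G'$ is selected.

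Summing over the rounds, the number of steering steps is at most
$$\min\big\{C'(1+|G|/k_1)\,m/b^2,\ \ C\sqrt{|G|m}/\kappa\big\}. \tag{17}$$
A final epoch consists of this procedure alone.

**Step 5: Main epochs.** Split the active group into $G_1,\dots,G_\Lambda$, each of size $k_0$. Let $n$ be the least integer with $q_n\le q$. For $i=1,\dots,\Lambda$, push for $n$ steps along the unit vector
$$\xi_i\ \propto\ \sum_{l\ge i}q^{\,l-i}\mathbf 1_{G_l},$$
and then harvest $G_i$. Finish by clearing the remaining active atoms. These pushes meet the conditions of Step 3, because $\Lambda k_0/n\le C\delta$.

Let $\zeta^0$ be the initial vector. By (14) and (16), after the $l$th harvest, $\zeta$ is within $o_\delta\,\omega$ of the restriction to the unselected atoms of
$$q^l\zeta^0+(1-q)\omega\sum_{i\le l}q^{\,l-i}\xi_i.$$
For $i\le l$, the entries of $\xi_i$ on $G_l$ are at least $q^{l-i}\sqrt{(1-q^2)/k_0}$. So on $G_l$ the second term is at least
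$$\omega\sqrt{\frac{1-q}{(1+q)k_0}}\,(1-q^{2l})\ge(1+3\eta)(1-q^{2l})\,b.$$
This is at least $(1+2\eta)b$ once $l\ge l_0(\eta,q)$.

For such $l$, an atom $j\in G_l$ can survive its harvest only if $|\zeta_j^0|\ge\eta b$ or its error is at least $\eta b$. The total number of survivors is thus at most
$$l_0k_0+\frac{16K+\Lambda\,o_\delta\,\omega^2}{\eta^2b^2}\le C'k_0.$$
By (17), the epoch uses at most $(\Lambda+C')n$ steering steps to select $\Lambda k_0$ true atoms. Moreover,
$$\frac n{k_0}=(1+o_\delta)\,\frac{(1+q)\ln(1/q)}{2(1-q)}\cdot\frac{(1+3\eta)^2}{1-\eta}\cdot\frac La.$$
The first fraction tends to one as $q\to1$. Our parameters can therefore be chosen so that a main epoch uses at most $(1+\epsilon/2)L/a$ steering steps per true atom.

**Step 6: The path lies in the tree.** When one true atom $j$ remains, its correlation is $\|r\|/|x_j|$. By Lemma 2(b) and the assumption on $\ln K$, the square of this number is at least $M/\sqrt K\ge b^2$. We select it last.

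Every selection now has correlation at least $b$. By (9), it is among the best $B$ provided that at most $B/2$ true atoms outrank it. This holds by construction during the start-up. It also holds from the first final epoch onward, when at most $Ca^{3/2}K/L\le B/2$ true atoms remain.

During a main epoch, $\|\zeta\|\le C\omega$ at all times. The dormant set $R$ satisfies $|R|\ge K/L$ and $\|x_R\|\ge\|x_G\|$. Since $\langle y_R,\hat r\rangle=\|r\|-\langle x_G,\zeta\rangle$, equations (10)–(12) give
$$\|\Phi_R^{\mathsf T}\hat r\|\le4\sqrt K+\|\zeta\|\le C\omega.$$
Hence at most $C\omega^2/b^2\le CaK/L\le B/2$ true atoms have correlation at least $b$.

In the final epochs $|R|$ decreases geometrically. By (17), these epochs use $O(M/L)$ steering steps in total, for fixed $\delta$. The whole path therefore has length at most
$$(1+\epsilon/2)KL/a+K+o(M)\le K_{\max},$$
because $K\le\delta KL/a$. ∎

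### 2.6. The Threshold for Every Branching Factor

**Theorem 5.** *There are constants $c,C>0$ such that, for every $1\le B\le N$, the A\*OMP$_e$ tree fails w.h.p. if $M\le cKL/a$ and succeeds w.h.p. if $M\ge CKL/a$.*

*If, in addition, $a\to\infty$, $a=o(L)$ and $\ln K\ge6\rho L/(1-\rho)$, then the threshold is sharp at*
$$M^\star=\frac{K\ln(N/K)}{\rho\,\ln\!\big(2+\frac BK\ln(N/K)\big)}.$$
*That is, for every fixed $\epsilon>0$, the tree fails w.h.p. for $M\le(1-\epsilon)M^\star$ and succeeds w.h.p. for $M\ge(1+\epsilon)M^\star$.*

*Proof.* The failure statements are in Theorem 2, and the sharp success statement is Theorem 4.

For the remaining statement, note that decreasing $\rho$ or $B$ gives a subtree. Decrease $\rho$ until $6\rho/(1-\rho)\le\vartheta$, and take $\delta$ from Theorem 4 with $\epsilon=1/2$. If $a<1/\delta$, apply Theorem 3(i). If $1/\delta\le a\le\delta L$, apply Theorem 4. If $a>\delta L$, first decrease $B$ until $a\in[\delta L/2,\delta L]$. Since the original $a$ is at most $2L$, this loses only a constant factor. ∎

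## 3. Phase Transitions

### 3.1. The Effect of Branching

The phase transition experiments of [2] use $I=3$, $B=2$ and $K_{\max}=(0.5+0.5\lambda)M$, where $\lambda=M/N$. For small $\lambda$, this tree is contained in the one with $\rho=0.7$, and $0.7\ln2<\frac12$. Theorem 3 therefore applies. The thresholds for $M$, in units of $K\ln(N/K)$, are as follows.

| Signal | BP [9] | OMP | Complete binary tree |
|---|---|---|---|
| CARS | $2$ | $2$ | $2$ |
| Uniform | $2$ | $2/3$ | $2/3$ |
| Gaussian | $2$ | $\approx0.43$ | $\approx0.43$ |

In this limit the tree does outperform BP on uniform and Gaussian signals, as observed in [2]. To leading order, however, the whole advantage is already attained by the single OMP path.

Wide trees behave differently. For $B=K=N^{1-o(1)}$, Theorem 5 gives the sharp threshold $KL/(\rho\ln L)$ for all three distributions. At this threshold, the bound of Theorem 1 on the number of nodes is $\binom NK^{1+o(1)}$, the size of an exhaustive search.

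### 3.2. The Effect of Termination

Take $B=\lfloor\sqrt{NK}\rfloor$. By Theorem 5, unpruned A\*OMP$_e$ recovers $x$ from $O(K)$ measurements. By Theorem 2(iii), A\*OMP$_K$ and MMP need at least $cK\ln(N/K)$. The advantage of residue-based termination, argued in [2] through online guarantees, can therefore be an unbounded factor.

### 3.3. A Note on Pruning and Scope

The failure results hold for every pruning rule. Theorem 4 shows that a successful path exists, but gives no efficient way to find it without knowing $x$.

All results assume $N/K\to\infty$. They do not exclude gains at fixed $\lambda$ or at the finite sizes simulated in [2]. Outside the two sharp regimes, the threshold is determined here only up to a constant factor.

## 4. Summary

We have determined the order of the number of Gaussian measurements needed by the A\*OMP$_e$ tree, for every branching factor. Up to $B$ of order $K/\ln(N/K)$, the merging of equivalent paths limits the gain to a constant factor. For the binary tree of [2], there is no leading-order gain over OMP. Beyond the critical branching factor, false atoms can steer the residue toward the support, and the saving is of order $\ln(2+\frac BK\ln(N/K))$. For $B\le\sqrt{NK}$, an unbounded saving requires paths longer than $K$.
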